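# Subtasks Determine the Size of Transferable State Abstractions in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction allows a skill from one task to be reused, with a known value, in another. Good abstractions are widely believed to be tied to the decomposition of tasks into subtasks. We prove that the two are equivalent in domains where outcomes may be placed anywhere and each step has bounded entropy. For every accuracy there is a finite abstract MDP that predicts the value of every skill in every task if and only if rare transitions cut the tasks into subtasks of bounded size. With bounded branching, the number of bits in an abstract state equals the size of a subtask, up to logarithmic factors and a constant change in accuracy.

We then let abstractions depend on the history in any way, and show that options are essentially the best use of this memory. Any such abstraction with $N$ states can be replaced by options on regions of $O(\log N)$ states, grown by random exploration. For $D$-dimensional gridworlds and accuracy $\varepsilon$, the optimal abstract state has $\Theta(\varepsilon^{-D})$ bits without memory and $\Theta(\varepsilon^{-D/2})$ bits with options. On expanders, a finite abstraction exists only with memory.

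## 1 Introduction

A visitor to a large museum does not keep the whole building in mind. She holds a picture of the room she is in, and it tells her what will happen whatever she does there. At a doorway she discards the picture and forms another. A modest stock of such pictures serves her in every museum, however large.

Hierarchical reinforcement learning rests on the belief that compact, reusable descriptions of state belong together with subtasks in this way (Konidaris, 2019). Vereecken, Dickens and Russo (2026) give the belief a setting. Their tasks share a vocabulary of *outcomes*, and their *Outcome-Predictive State Representations* (OPSRs) describe a state by the outcomes of action sequences. Their optimality result concerns plannable MDPs and the *transfer cover*, the target states whose abstraction also occurs in the source. They argue, with experimental support, that subtasks and skills enlarge this cover without loss of value.

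This leaves two basic questions. When can one finite abstraction cover a whole domain while preserving the values of skills, and how large must it be? Are subtasks and options needed, or could some other representation do better?

We answer both questions for domains that contain every placement of outcomes. After defining an approximate form of *value compatibility* (Section 2), we show that subtasks yield compatible abstractions, with no plannability assumption (Section 3.1). Our first main result is the converse. An abstraction with $N$ states that is accurate merely for skills of two steps forces the tasks to break into subtasks of size about $\log N$ (Section 3.2). This characterizes the domains that have finite abstractions (Section 3.3).

Our second main result concerns abstractions with arbitrary memory. None does substantially better than remembering where the current option began (Section 4). We compute the optimal sizes for gridworlds and expanders, which measures the benefit of options (Section 5). Section 6 discusses related work and Section 7 concludes. Proofs are in Appendix A.

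## 2 General Framework

This section defines domains, the accuracy of an abstraction, and two ways of dividing a task into subtasks.

### 2.1 Layouts, Tasks and Domains

**Definition 1 (layout).** A *layout* $L=\langle \mathcal S,\mathcal A,p,\mu\rangle$ consists of a finite state set, a set of $A\ge2$ actions, transition dynamics $p$, and a distribution $\mu$ of full support that is stationary under uniformly random actions. The *explorer* starts from $\mu$ and acts uniformly at random. A *transition* is a triple $(s,a,s')$ with $p(s'\mid s,a)>0$.

Episodic problems are included by letting terminal states lead back to the start.

For an integer $b\ge1$, a layout is *$b$-bounded* if every transition has probability at least $1/b$, and the states can be coloured with $b$ colours so that distinct successors of one state–action pair have distinct colours. Deterministic layouts are $1$-bounded. Gridworlds with fixed slip probabilities are $b$-bounded for a constant $b$: colour each cell by its coordinates modulo 3.

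**Definition 2 (domain).** A *task* is a layout with an outcome function $\sigma:\mathcal S\times\mathcal A\to\{0,1\}^d$. A *reward weighting* $w$ with $\|w\|_1\le1$ gives the reward $\sigma^\top w$, as in Barreto et al. (2017). The *domain* of a family of layouts with a common action set consists of all tasks with $d$ outcomes on those layouts.

A *history* $x$ is a finite path of transitions, and $xas'$ is its extension by one step. Let $X_t$ be the explorer's history at time $t$. For bounded $f$ we write
$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E f(X_t).$$
This average is subadditive and is unchanged by a shift of one step. If $f$ depends only on the last state, it is the mean of $f$ under $\mu$.

### 2.2 Abstraction and Value Compatibility

**Definition 3 (abstraction).** An *abstract MDP* $\bar M=\langle\Phi,\mathcal A,\bar p,\bar\sigma\rangle$ has $N=|\Phi|$ states and expected outcomes $\bar\sigma(z,a)\in[0,1]^d$. An *abstraction* of a task is a map $\phi$ from its histories to $\Phi$. It is *flat* if it depends only on the last state.

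Flat abstractions are the usual state abstractions. We allow $\phi$ to be designed with full knowledge of the task.

A *skill* of duration $H$ chooses at most $H$ actions, possibly at random, using the abstract states and actions seen since it started. Fix a discount $\gamma\in(0,1]$. We write $v^w_\omega(x)$ for the expected discounted reward of the skill $\omega$ run from $x$ through $\phi$, and $\bar v^w_\omega(z)$ for its value in $\bar M$.

**Definition 4 (value compatibility).** $\bar M$ is *$(H,\varepsilon)$-compatible* with a task through $\phi$ if
$$\big\langle\,|v^w_\omega-\bar v^w_\omega\circ\phi|\,\big\rangle\le\varepsilon$$
for every skill $\omega$ of duration $H$ and every reward weighting $w$. It is compatible with a domain if it is compatible with each task through some abstraction.

This is an averaged, approximate form of the derived value compatibility of Vereecken et al., with full transfer cover. It follows from approximate bisimulation. For a history $x$ ending in $s$, with random extension $x'$ under action $a$, put
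$$e(x)=\max_a\Big(\|\sigma(s,a)-\bar\sigma(\phi(x),a)\|_\infty+d_{\rm TV}\big(\text{law of }\phi(x'),\ \bar p(\cdot\mid\phi(x),a)\big)\Big).$$
We call $\langle e\rangle$ the *model error*. The following is a form of the simulation lemma (Kearns and Singh, 2002).

**Proposition 1.** *Model error $\varepsilon$ implies $(H,2A^H\varepsilon)$-compatibility for every $H$. Moreover, for every $w$, an optimal $H$-step policy of $\bar M$, run through $\phi$, is on average within $4A^H\varepsilon$ of optimal in the task.*

Our constructions will have small model error, while our lower bounds assume only two-step compatibility. The results therefore also describe the size of approximate bisimulations.

### 2.3 Subtasks and Options

**Definition 5 (cut).** A *cut* is a set $F$ of transitions. Its *weight* is the probability that the explorer's first transition lies in $F$. The *subtask* at $s$ is the set of states reachable from $s$ without using $F$. We write $\kappa_L(\varepsilon)$ for the least $k$ such that some cut of weight at most $\varepsilon$ has all subtasks of size at most $k$.

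Cuts are directed, so subtasks may overlap and may be irreversible. A cut fixes its boundaries once and for all. An option (Sutton et al., 1999) can place its boundary according to where it starts.

**Definition 6 (region options).** Assign to each state $s$ a region $R(s)\ni s$. The option initiated at $s$ lasts until the state leaves $R(s)$, at which point the option of the new state is initiated. The *switching rate* is the average $\langle\cdot\rangle$ of the probability of a switch at the explorer's next step. We write $\kappa^{\rm opt}_L(\varepsilon)$ for the least $k$ such that some regions of size at most $k$ have switching rate at most $\varepsilon$.

Only the domain and termination of an option are specified. Any skill may run inside it. Both $\kappa_L$ and $\kappa_L^{\rm opt}$ depend on the layout alone.

Throughout, $0<\varepsilon\le1/2$ and $\log$ has base 2. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $A,b,d,\gamma$. Our lower bounds require
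$$2^{d-2}\ge 2b-1. \tag{1}$$
For deterministic layouts this asks for just two binary outcomes.

## 3 State Abstractions and Subtasks

We first construct abstractions from subtasks, and then recover subtasks from an arbitrary flat abstraction.

### 3.1 From Subtasks to Abstractions

**Example 1.** Place a random bit in each cell of a long corridor. The OPSR of horizon $k$ is a window of bits around the agent. Each step brings a new bit into the window. No abstract MDP shared by all placements can foresee this bit, and a two-step skill can act on it. The error therefore stays above a positive constant for every $k$ (Appendix A.3).

Now divide the corridor into fixed blocks of $k$ cells. Let the abstract state be the contents of the current block and the agent's position in it. New information arrives only between blocks, and the model error is $O(1/k)$.

The example suggests truncating predictions at the boundary of a subtask. We let the abstract state be a *chart*: a description of the current subtask, with its outcomes and the agent's position.

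**Theorem 2 (subtasks suffice).** *For all $k$ and $\varepsilon$ there is one abstract MDP, with $\log N=O(k^2\log(k/\varepsilon))$, such that:*

1. *every task with $\kappa_L(\varepsilon)\le k$ has a flat abstraction into it with model error at most $(A+1)\varepsilon$;*
2. *every task with $\kappa^{\rm opt}_L(\varepsilon)\le k$ has an abstraction into it with the same error bound, which depends only on the current state and the state where the current option began.*

*For $b$-bounded layouts, $\log N=O(k\log(k/\varepsilon))$ suffices.*

### 3.2 From Abstractions to Subtasks

An arbitrary abstraction need not look like a chart. Its classes may be scattered across the task, and compatibility for two steps appears to be a weak, local condition. Nevertheless, it forces a global decomposition.

**Theorem 3 (subtasks are necessary).** *Assume (1). Let $L$ be any layout, and let $\lambda_b$ be the weight of its transitions of probability less than $1/b$. If an abstract MDP with $N$ states is $(2,\varepsilon)$-compatible with every task on $L$ through flat abstractions, then*
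$$\kappa_L(\lambda_b+C\varepsilon)\le C\log(N/\varepsilon).$$

The reason is that predictions chain together. A skill may react to the next abstract state, so each abstract state must predict its successors, and these predict theirs. A single abstract state thus accounts for all outcomes that can be reached before the model errs. As it carries only $\log N$ bits, the errors must enclose small regions.

For $b$-bounded layouts $\lambda_b=0$, and the two theorems match. If $B(\varepsilon)$ is the least value of $\log N$ that gives flat $(H,\varepsilon)$-compatibility with all tasks on $L$, where $H\ge2$, then
$$c\,\kappa_L(C\varepsilon)-\log(1/\varepsilon)\ \le\ B(\varepsilon)\ \le\ Ck\log(k/\varepsilon),\qquad k=\kappa_L(c\varepsilon).$$
Here the constants also depend on $H$. An abstract MDP formed by aggregating source tasks has no more states than those tasks contain. The lower bound on $N$ therefore also limits how small a collection of source tasks can give full transfer cover.

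Tailoring the abstract MDP to each task does not remove the obstruction.

**Theorem 4 (single-task abstraction).** *Assume (1). Let $L$ be $b$-bounded, with $n$ states and uniform $\mu$. Suppose that each task on $L$ is $(2,\varepsilon)$-compatible, through a flat abstraction, with its own abstract MDP of $N\ge2$ states. If $N\log N\le c\varepsilon n$, then $\kappa_L(C\varepsilon)\le C\log(N/\varepsilon)$.*

### 3.3 Domains With Finite Abstractions

A family of layouts has *bounded entropy* if the entropy of $p(\cdot\mid s,a)$, averaged over $s\sim\mu$ and uniform $a$, is bounded over the family.

**Theorem 5 (abstraction–subtask equivalence).** *For a family of layouts with a common action set and bounded entropy, the following are equivalent.*

1. *For every $\varepsilon$, $\sup_L\kappa_L(\varepsilon)<\infty$.*
2. *For all $d,H,\varepsilon$, one finite abstract MDP is $(H,\varepsilon)$-compatible with the whole domain through flat abstractions.*
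3. *For all $d,\varepsilon$ there is an $N$ such that each task is $(2,\varepsilon)$-compatible, through a flat abstraction, with its own abstract MDP of $N$ states.*

*For $b$-bounded layouts, it is enough to assume statement 3 for one $d$ satisfying (1).*

The entropy hypothesis cannot simply be dropped. Suppose every action leads to a uniformly random one of $n$ states. A finite abstraction records $\sigma(s,\cdot)$ and the rounded frequencies of its possible values in the task. Yet every cut with subtasks of size at most $k$ has weight at least $1-k/n$.

## 4 Options That Make the Best Use of Memory

Theorem 3 leaves room for abstractions that depend on the history. These could use clocks, recurrent networks or hierarchies of any depth. We show that a single level of region options does essentially as well as all of them.

The regions come from the following procedure, known in probability theory as *internal diffusion-limited aggregation* (Diaconis and Fulton, 1991; Lawler et al., 1992).

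> **Algorithm 1: growing the region of an option**
>
> **Input:** a state $s$ and a size $K$.
>
> 1. Set $R\leftarrow\{s\}$.
> 2. While $|R|<K$ and $R$ can be left, start a fresh explorer at $s$, and add to $R$ the first state it visits outside $R$.
> 3. Return $R$.

**Theorem 6 (optimality of options).** *Assume (1) and let $L$ be $b$-bounded. Suppose that an abstract MDP with $N\ge2$ states is $(2,\varepsilon)$-compatible with every task on $L$ through arbitrary abstractions. Then*
$$\kappa^{\rm opt}_L(C\varepsilon)\le\lceil32\ln N\rceil .$$
*The regions can be chosen among the outputs of Algorithm 1. The same switching rate is achieved if the algorithm is run afresh at each initiation.*

The algorithm sees neither the outcomes nor the abstraction it competes with. It needs only the size $K$.

**Corollary 7.** *Consider a domain of $b$-bounded layouts satisfying (1).*

1. *If any abstract MDP with $N\ge2$ states is $(2,\varepsilon)$-compatible with it, then region options achieve model error $O(\varepsilon)$ with $O(k\log(k/\varepsilon))$ bits, where $k=\lceil32\ln N\rceil$.*
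2. *Region options always achieve model error $\varepsilon$ with $\exp(O(1/\varepsilon))$ bits.*

The second statement gives a precise form to the claim of Vereecken et al. that action abstraction overcomes the trade-off between cover and value. With options, every such domain has a finite abstraction with full cover. By Theorem 5, flat abstractions achieve this only when the layouts already decompose.

## 5 Illustration on Two Domains

A *$D$-dimensional gridworld* is a finite subset of $\mathbb Z^D$ with uniform $\mu$ and the $2D$ unit moves. A blocked move leaves the agent in place, and obstacles are arbitrary.

An *expander family* consists of arbitrarily large $b$-bounded layouts with uniform $\mu$. In each, the explorer's transition matrix is symmetric and has all eigenvalues but one in $[-\theta,\theta]$, for a fixed $\theta\in(0,1)$.

**Theorem 8 (optimal sizes).** *Fix $H\ge2$ and assume (1). As $\varepsilon\to0$, the least number of bits $\log N$ of an abstract MDP that is $(H,\varepsilon)$-compatible with the domain is as follows.*

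| Domain | Flat abstractions | Arbitrary abstractions |
|---|---|---|
| All $D$-dimensional gridworlds | $\Theta(\varepsilon^{-D})$ | $\Theta(\varepsilon^{-D/2})$ |
| An expander family | infinite | $\exp(\Theta(1/\varepsilon))$ |

*Region options attain the last column. Moreover, for large $n$:*

1. *an expander with $n$ states has a task that by itself needs $\Omega(n/\log n)$ flat abstract states at some constant accuracy;*
2. *the square gridworld with $n$ cells has a task that by itself needs $\Omega(n/\log^{3/2}n)$ flat abstract states at accuracy $c/\sqrt{\log n}$.*

*The constants here may also depend on $H$, $D$ and $\theta$.*

The square root gained in gridworlds has a simple cause. An explorer near a fixed boundary crosses it repeatedly, so boxes of side $\ell$ cost one crossing per order $\ell$ steps. An option starts at the centre of its box and lasts for order $\ell^2$ steps.

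## 6 Discussion of Related Work

### 6.1 Transfer Through State Abstraction

**Approximate abstraction.** Bisimulation and its approximations have long been used to reduce MDPs (Dean et al., 1997; Givan et al., 2003; Li et al., 2006; Abel et al., 2016). Subramanian et al. (2022) treat history-dependent approximations. Mustakim and Lehnert (2026) bound the loss on larger test tasks in terms of the size and the visitation-weighted error of a finite history abstraction. These guarantees start from an accurate abstraction. Our results say when a small one exists.

**Preserving one policy.** Much less is needed to preserve only optimal behaviour. Rounding optimal action values gives a bounded abstraction of any task (Hutter, 2016), although the task must be solved first. Our lower bounds concern models in which all skills can be evaluated and compared.

### 6.2 Hierarchical Reinforcement Learning

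**Subtasks.** Options on regions go back at least to Hauskrecht et al. (1998), and sparse cuts have been used to find subgoals (Şimşek et al., 2005). Wen et al. (2020) show that repeated small sub-MDPs with few exits make learning and planning efficient. Theorem 2 follows this line of thought. To our knowledge the converses, Theorems 3–6, are new.

**Joint abstraction.** Abel et al. (2020) give conditions under which a state abstraction paired with options preserves near-optimal value. Huang et al. (2026) prove that composing options can only coarsen the coarsest bisimulation at option boundaries. We retain accurate prediction at every primitive step, and bound the saving from options in both directions.

### 6.3 Graph-Theoretic and Cognitive Perspectives

**Hyperfiniteness.** Statement 1 of Theorem 5 is a directed, weighted form of Elek's hyperfiniteness (Schramm, 2008; Elek, 2012). Csóka and Grabowski (2020) study an analogue for acyclic digraphs. The tension between independent labels and almost invariant structure has relatives in ergodic theory, such as weak compactness (Ozawa and Popa, 2010), and in the entropy inequalities of Csóka et al. (2020). Our proofs do not use those results.

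**Event boundaries.** Zacks et al. (2007) propose that people divide experience into events where their predictions fail. The cut in Theorem 3 is built in nearly this way: it is placed mainly around the states where the abstract model is wrong.

## 7 Conclusion and Future Work

In domains with freely placed outcomes, the size of a transferable abstraction is governed by the geometry of the layouts. For flat abstractions it is the size of the subtasks left by a sparse cut. With memory it is the size of the regions needed to hold an explorer, and options attain it.

Several questions remain. The general bounds differ by a logarithmic factor even for $b$-bounded layouts, and the constants in the upper bounds grow exponentially with the skill duration. The lower bounds do not cover domains with restricted outcome placements, or continuous or randomized representations. Finally, charts, like OPSRs, assume access to nearby outcomes, and we have not studied the cost of learning them.

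## References

- Abel, D., Hershkowitz, D. E., and Littman, M. L. (2016). Near optimal behavior via approximate state abstraction. *ICML*.
- Abel, D., Umbanhowar, N., Khetarpal, K., Arumugam, D., Precup, D., and Littman, M. L. (2020). Value preserving state-action abstractions. *AISTATS*.
- Barreto, A., et al. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.
- Csóka, E., and Grabowski, Ł. (2020). On directed analogues of expander and hyperfinite graph sequences. arXiv:2008.08680.
- Csóka, E., Harangi, V., and Virág, B. (2020). Entropy and expansion. *Ann. Inst. H. Poincaré Probab. Statist.* 56.
- Dean, T., Givan, R., and Leach, S. (1997). Model reduction techniques for computing approximately optimal solutions for Markov decision processes. *UAI*.
- Diaconis, P., and Fulton, W. (1991). A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49.
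- Elek, G. (2012). Finite graphs and amenability. arXiv:1204.0449.
- Givan, R., Dean, T., and Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence* 147.
- Hauskrecht, M., Meuleau, N., Kaelbling, L. P., Dean, T., and Boutilier, C. (1998). Hierarchical solution of Markov decision processes using macro-actions. *UAI*.
- Huang, W., Freed, B., and Choset, H. (2026). Temporally abstract bisimulation in learned world models. arXiv:2611.38427.
- Hutter, M. (2016). Extreme state aggregation beyond Markov decision processes. *Theoretical Computer Science* 650.
- Kearns, M., and Singh, S. (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.
- Konidaris, G. (2019). On the necessity of abstraction. *Current Opinion in Behavioral Sciences* 29.
- Lawler, G. F., Bramson, M., and Griffeath, D. (1992). Internal diffusion limited aggregation. *Annals of Probability* 20.
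- Li, L., Walsh, T. J., and Littman, M. L. (2006). Towards a unified theory of state abstraction for MDPs. *ISAIM*.
- Loomis, L. H., and Whitney, H. (1949). An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.* 55.
- Lyons, T. J., and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Mustakim, N., and Lehnert, L. (2026). Smaller abstract state spaces enable cross-scale generalization in reinforcement learning. arXiv:2605.20272.
- Naor, A., Peres, Y., Schramm, O., and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134.
- Ozawa, N., and Popa, S. (2010). On a class of II₁ factors with at most one Cartan subalgebra. *Annals of Mathematics* 172.
- Schramm, O. (2008). Hyperfinite graph limits. arXiv:0711.3808.
- Şimşek, Ö., Wolfe, A. P., and Barto, A. G. (2005). Identifying useful subgoals in reinforcement learning by local graph partitioning. *ICML*.
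- Subramanian, J., Sinha, A., Seraj, R., and Mahajan, A. (2022). Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR* 23.
- Sutton, R. S., Precup, D., and Singh, S. (1999). Between MDPs and semi-MDPs. *Artificial Intelligence* 112.
- Vereecken, R., Dickens, L., and Russo, A. (2026). Predictive representations for skill transfer in reinforcement learning. arXiv:2604.07016.
- Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., and Singh, S. (2020). On efficiency in hierarchical reinforcement learning. *NeurIPS*.
- Zacks, J. M., Speer, N. K., Swallow, K. M., Braver, T. S., and Reynolds, J. R. (2007). Event perception: a mind-brain perspective. *Psychological Bulletin* 133.

## Appendix A: Proofs

### A.1 Proposition 1

Let $E_h(x)$ be the largest difference between a ground value at $x$ and the corresponding abstract value at $\phi(x)$. The supremum runs over all $w$, over all skills of duration $h$, and also over the optimal $h$-step values. Thus $E_0=0$.

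For fixed $w$, rewards lie in an interval of length at most 1 that contains 0. Values of duration $h-1$ therefore lie in an interval of length at most $h-1$. Given a skill's first abstract state and action, its continuation depends only on the next abstract state. Expanding the first step, for a skill or in the Bellman optimality equation, gives
$$E_h(x)\le h\,e(x)+\max_a\mathbb E[E_{h-1}(x')\mid x,a].$$
The maximum is at most $A$ times the mean over actions. Hence $\langle E_h\rangle\le h\langle e\rangle+A\langle E_{h-1}\rangle$, and
$$\langle E_H\rangle\le A^H\sum_{h\ge1}hA^{-h}\,\varepsilon\le2A^H\varepsilon .$$
An optimal abstract policy is a skill. Its ground value and the optimal ground value are both within $E_H(x)$ of the optimal abstract value. ∎

### A.2 Theorem 2 (subtasks suffice)

A *chart* is a rooted structure on at most $k$ states, taken up to isomorphism. For each state and action it records an outcome vector and a set of successors. The successors carry probabilities that are nonnegative integer multiples of $\varepsilon/k$ and sum to at most 1. Every state is reachable from the root along recorded transitions.

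A chart takes $O(k^2\log(k/\varepsilon))$ bits. It takes $O(k\log(k/\varepsilon))$ bits if each state–action pair has at most $b$ successors.

The abstract states are the charts and an absorbing state $\bot$ with zero outcomes. Under action $a$, a chart emits the outcome of its root. It follows each recorded transition of the root with the recorded probability, moves the root to the endpoint, and deletes the states no longer reachable. The remaining probability goes to $\bot$.

Each history $x$ has a current cut $F_x$. In case 1 this is the given cut. In case 2 it is the set of transitions that end outside the active region. In both cases,
$$F_{xas'}=F_x\quad\text{whenever the added transition is not in }F_x. \tag{2}$$
Let $\phi(x)$ be the chart of the subtask of $F_x$ at the last state of $x$. It records all uncut transitions, with probabilities rounded down.

The predicted outcome is exact. By (2), an uncut transition leads to exactly the chart that the abstract MDP predicts for it. The total variation error is therefore at most the mass sent to $\bot$. This is at most the probability of a cut transition plus $k\cdot\varepsilon/k$.

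Let $f(x)$ be the probability that the explorer's next transition lies in $F_x$. Then $e\le Af+\varepsilon$, and $\langle f\rangle\le\varepsilon$ by hypothesis. ∎

### A.3 What Two-Step Skills Reveal

Fix distinct actions $a_0,a_1$. For a *labelling* $u:\mathcal S\to\{0,1\}^{d-1}$, let $M_u$ be the task with
$$\sigma(s,a)=\big(\mathbf 1[a=a_1],\,u(s)\big).$$
Call a transition *heavy* if its probability is at least $1/b$.

From an abstract MDP we extract a *table* $(\bar u,\Lambda)$. The label $\bar u(z)$ consists of the last $d-1$ coordinates of $\bar\sigma(z,a_0)$, each rounded to the nearest bit. With $g(z)=\bar\sigma_1(z,a_1)-\bar\sigma_1(z,a_0)$, put
$$\Lambda(z,a)=\Big\{z':\ \bar p(z'\mid z,a)\,g(z')>\tfrac1{2b}\Big\}.$$
Since $g\le1$, we have $|\Lambda(z,a)|\le2b-1$.

A history $x$ of $M_u$, ending in $s$, is *tracked* if:

- **(T1)** $\bar u(\phi(x))=u(s)$;
- **(T2)** $\phi(xas')\in\Lambda(\phi(x),a)$ for every heavy transition $(s,a,s')$;
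- **(T3)** for every $a$, each element of $\Lambda(\phi(x),a)$ equals $\phi(xas')$ for some transition $(s,a,s')$.

**Lemma 9.** *If $\bar M$ is $(2,\varepsilon)$-compatible with $M_u$ through $\phi$, then $\langle\mathbf 1[\text{untracked}]\rangle\le C_0\varepsilon$, where $C_0=2d+4bA/\gamma$.*

*Proof.* Use the one-step skill $a_0$, with $w$ a coordinate vector. A wrongly rounded bit gives an error of at least $1/2$. So (T1) fails with average frequency at most $2d\varepsilon$.

Now fix $a$ and put
$$\delta_x(z')=\Pr[\phi(x')=z'\mid x,a]-\bar p(z'\mid\phi(x),a)\,g(z').$$
For $Z\subseteq\Phi$, consider the skill that plays $a$, and then plays $a_1$ if the new abstract state is in $Z$ and $a_0$ otherwise. Let $w$ be the first coordinate vector. The ground value minus the abstract value is
$$\eta_Z(x)=\eta_\emptyset(x)+\gamma\sum_{z'\in Z}\delta_x(z').$$
For given $x$, pair the sets $Z$ that differ only in a fixed maximizer of $|\delta_x|$. Within each pair the values of $\eta_Z(x)$ differ by $\gamma\|\delta_x\|_\infty$. So the mean of $|\eta_Z(x)|$ over all $Z$ is at least $\gamma\|\delta_x\|_\infty/2$. By subadditivity, $\langle\|\delta_x\|_\infty\rangle\le2\varepsilon/\gamma$.

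By Markov's inequality, $\|\delta_x\|_\infty<1/(2b)$ holds for all actions, except with average frequency $4bA\varepsilon/\gamma$. When it holds, an abstract state of ground probability at least $1/b$ lies in $\Lambda$, and an element of $\Lambda$ has positive ground probability. These are (T2) and (T3). ∎

*The claim in Example 1.* Take $b=1$, $d=2$ and uniform $u$. Away from the ends of the corridor, the horizon-$k$ OPSR at cell $s$ is independent of $u(s+k)$, whereas the OPSR at $s+1$ determines that bit. Since $|\Lambda|\le1$, (T2) fails at $s$ with probability at least $1/2$. Letting the corridor grow, Lemma 9 gives $\varepsilon\ge1/(2C_0)$.

### A.4 Theorem 3 (subtasks are necessary)

At most $\Delta=bA$ heavy transitions leave any state. Put
$$m=\lceil\log(2\mathrm e\Delta)\rceil,\qquad K=\lceil m\log N+\log(1/\varepsilon)\rceil .$$

**Counting trees.** A *$K$-tree at $s$* is a tree on $K$ distinct states, rooted at $s$, whose edges are heavy transitions directed away from the root. Breadth-first search encodes it by a binary string of length $\Delta K$ with $K-1$ ones. So there are at most $\binom{\Delta K}{K-1}\le(\mathrm e\Delta)^K$ such trees.

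A labelling $u$ *matches* a tree if its states $t$ can be given abstract states $z_t$ such that $z_{t'}\in\Lambda(z_t,a)$ on each edge $(t,a,t')$, and $\bar u(z_t)=u(t)$ at each state. At most $N(2b-1)^{K-1}$ assignments satisfy the edge conditions. By (1), a uniform labelling therefore matches a given tree with probability at most
$$N(2b-1)^{K}\,2^{-(d-1)K}\le N2^{-K}. \tag{3}$$

Draw $m$ independent uniform labellings. Call a tree *fully matched* if all of them match it. For each $s$, a fully matched $K$-tree at $s$ exists with probability at most
$$(\mathrm e\Delta)^K N^m2^{-mK}\le N^m2^{-K}\le\varepsilon .$$
We can thus fix labellings $u_1,\dots,u_m$ for which the roots of fully matched $K$-trees have $\mu$-measure at most $\varepsilon$.

**Building the cut.** Let $\phi_i$ be the flat abstraction of $M_{u_i}$. Whether a history is tracked now depends only on its last state. Call a state *bad* if it is untracked in one of these $m$ tasks, or is the root of a fully matched $K$-tree. By Lemma 9, the bad states have measure at most $(mC_0+1)\varepsilon$.

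Cut every transition that is not heavy, and every transition into or out of a bad state. By stationarity, this cut has weight at most $\lambda_b+2(mC_0+1)\varepsilon$.

The subtask at a bad state is a singleton. Suppose the subtask at another state had at least $K$ states. It would contain a $K$-tree with no bad state. By (T1) and (T2), the assignment $z_t=\phi_i(t)$ shows that $u_i$ matches this tree, for every $i$. Its root would then be bad, a contradiction. So all subtasks have at most $K\le C\log(N/\varepsilon)$ states. ∎

### A.5 Theorem 4 (single-task abstraction)

The table may now depend on the labelling. There are at most $Q=\big(2^{d}(N+1)^{2bA}\big)^N$ tables, so $\log Q=O(N\log N)$. Keep $m$ as in A.4, and put
$$K=\lceil4\log(8N^m/\varepsilon)\rceil,\qquad j=\lceil\varepsilon n/K\rceil .$$
Since $\mathrm eK\le8\cdot2^{K/4}$, we have $\mathrm eKN^m/\varepsilon\le2^{K/2}$.

Draw $m$ independent uniform labellings. For a fixed choice of one table per labelling, disjoint trees are fully matched independently. By (3), the probability that some choice of tables admits $j$ disjoint fully matched $K$-trees is at most
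$$Q^m\binom nj\big(N^m2^{-K}\big)^j\le Q^m\Big(\frac{\mathrm eKN^m}{\varepsilon\,2^{K}}\Big)^j\le Q^m2^{-\varepsilon n/2}.$$
This is less than 1 when $N\log N\le c\varepsilon n$ with $c$ small enough.

Fix labellings for which the event fails, and use the tables of their own abstract MDPs. A maximal family of disjoint fully matched trees covers at most $(j-1)K<\varepsilon n$ states. It meets every fully matched $K$-tree.

Declare the covered states and the untracked states bad. They have measure at most $(mC_0+1)\varepsilon$, and no fully matched $K$-tree avoids them. The cut of A.4 now proves the claim. ∎

### A.6 Theorem 5 (abstraction–subtask equivalence)

Statement 1 implies statement 2 by Theorem 2 and Proposition 1. Statement 2 clearly implies statement 3.

Assume statement 3 and fix $\eta>0$. If the average entropy is at most $h$ bits, Markov's inequality applied to $\log(1/p(s'\mid s,a))$ gives $\lambda_b\le h/\log b$ for $b\ge2$. Choose $b$ so that $\lambda_b\le\eta/2$ for all layouts. Then choose $d$ satisfying (1), and $\varepsilon\le1/4$ with $2C\varepsilon\le\eta/2$, where $C$ is the constant of Theorem 3. For $b$-bounded layouts we keep the given $b$ and $d$, since $\lambda_b=0$.

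The abstract MDPs on $N$ states form a compact set. Their two-step values are Lipschitz in $(\bar p,\bar\sigma)$, uniformly over skills and weightings. Hence there is a finite list of them such that every other one has all its two-step values within $\varepsilon$ of those of some member of the list.

The disjoint union of this list is a single finite abstract MDP that is $(2,2\varepsilon)$-compatible with the domain through flat abstractions. Theorem 3 bounds $\kappa_L(\eta)$ uniformly in $L$. ∎

### A.7 Theorem 6 (optimality of options)

Encode the colouring of $L$ as $\chi:\mathcal S\to\{0,1\}^{d-2}$, which (1) permits. Use the labellings $u=(\chi,y)$, where the $y(s)$ are independent fair bits. Write $\bar u=(\bar\chi,\bar y)$, and let $\phi_y$ be the abstraction of $M_u$. Put $K=\lceil32\ln N\rceil$.

**Step 1: a guessing automaton.** Let $\mathrm{next}(z,a,s')$ be the first element $z'$ of $\Lambda(z,a)$ with $\bar\chi(z')=\chi(s')$, or $z$ if there is none. Starting from $z$ and iterating this rule along a path gives an abstract state. We call its bit $\bar y$ the *guess from $z$* for the path's last state. Given $z$ and the path, the guess does not depend on $y$.

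Call a history *sound* if it and all its one-step extensions are tracked. The explorer takes each extension with probability at least $1/(bA)$. So Lemma 9 gives, for every $y$,
$$\langle\mathbf 1[\text{unsound}]\rangle\le(1+bA)C_0\varepsilon . \tag{4}$$

Suppose $x$ is sound. By (T2) and (T3), $\Lambda(\phi_y(x),a)$ is exactly the set of abstract states of the extensions of $x$ under $a$. By (T1) these carry the correct labels, and their colours are distinct. Hence, for every extension,
$$\phi_y(xas')=\mathrm{next}(\phi_y(x),a,s'),\qquad \bar y(\phi_y(xas'))=y(s'). \tag{5}$$

**Step 2: a region that defeats every guesser.** Fix $s$. Since $\mu$ is stationary with full support, the states reachable from $s$ form a closed communicating class. If it has at most $K$ states, let $R(s)$ be that class. This option never terminates.

Otherwise call $s$ *open*. For a set $R\ni s$ of size $K$, let $q_R(z,y)$ be the probability that, along an explorer's path from $s$, all guesses from $z$ are correct from the first step up to and including the exit from $R$. We claim that the output of Algorithm 1 satisfies
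$$\mathbb E_R\,\mathbb E_y\max_z q_R(z,y)\le\tfrac34. \tag{6}$$

Let $U_0=\{s\}$. For $i=1,\dots,K$, run an independent explorer from $s$ until it first leaves $U_{i-1}$, at a state $v_i$, and put $U_i=U_{i-1}\cup\{v_i\}$. Each explorer exits almost surely. The output of the algorithm is $R=U_{K-1}$.

Let $I_i(z)$ indicate that the guess from $z$ along the $i$th path equals $y(v_i)$. Let $h_i(z)$ be its conditional expectation given $y$ and the first $i-1$ paths. Thus $h_i(z)$ is the probability that a fresh explorer's guess is correct on leaving $U_{i-1}$. A path leaves $U_{i-1}$ no later than it leaves $R$, so $q_R(z,y)\le h_i(z)$ for every $i$. Therefore
$$q_R(z,y)\le\frac12+\frac1K\sum_i\Big(I_i(z)-\frac12\Big)+\frac1K\sum_i\big(h_i(z)-I_i(z)\big).$$

Given all the paths, the guesses are fixed and the $v_i$ are distinct. So for each $z$ the $I_i(z)$ are independent fair bits. The last sum is a sum of martingale differences, each conditionally confined to an interval of length 1.

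By Hoeffding's lemma, each of the two sums $W(z)$ satisfies $\mathbb E\,\mathrm e^{\beta W(z)}\le \mathrm e^{\beta^2K/8}$. Consequently
$$\mathbb E\max_zW(z)\le\inf_{\beta>0}\Big(\frac{\ln N}\beta+\frac{\beta K}8\Big)=\sqrt{\frac{K\ln N}2}\le\frac K8 .$$
This proves (6). Fix an output $R(s)$ with $\mathbb E_y\max_zq_{R(s)}(z,y)\le3/4$.

**Step 3: charging switches to errors.** Run the explorer with these regions, and let $0=\tau_0<\tau_1<\cdots$ be the initiation times. The trajectory and these times are independent of $y$.

Condition on the history $X_{\tau_j}$, and suppose it ends in an open state. Then $y$ is still uniform. If $X_t$ is sound for all $\tau_j\le t<\tau_{j+1}$, then by (5) all guesses from $z=\phi_y(X_{\tau_j})$ are correct through the exit. By the strong Markov property and Step 2, this has probability at most $3/4$. The maximum over $z$ accounts for the dependence of $z$ on $y$.

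So each option initiated at an open state contains an unsound time with conditional probability at least $1/4$. Every switch by time $T$ ends such an option, initiated before $T$. Options occupy disjoint time intervals, and at most one of those initiated before $T$ extends beyond it. Hence
$$\tfrac14\,\mathbb E[\text{switches by time }T]\le1+\mathbb E\,\#\{t<T:X_t\text{ unsound}\}.$$
Divide by $T$ and apply (4) to the finitely many values of $y$. The switching rate is at most $4(1+bA)C_0\varepsilon$.

If regions are regrown independently at each initiation, the same argument applies with (6) used directly. ∎

### A.8 Corollary 7

Statement 1 combines Theorems 6 and 2. For statement 2, let $R(s)$ consist of the states reachable from $s$ in fewer than $\ell$ steps. It has at most $(bA)^\ell$ states, and every option lasts at least $\ell$ steps. Apply Theorem 2 with $\ell=\lceil(A+1)/\varepsilon\rceil$. ∎

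### A.9 Theorem 8 (optimal sizes)

We use two observations.

**(O1)** Suppose the explorer's matrix is symmetric, $\mu$ is uniform, and a cut of weight $\eta$ has subtasks of size at most $k$. Delete the link between two states whenever all transitions in one of its two directions are cut. The deleted links have weight at most $2\eta$. Each remaining connected component lies in a subtask. So there is a partition into parts of size at most $k$ that the explorer's step crosses with probability at most $2\eta$.

**(O2)** Suppose that, from every start, the explorer lies in any given set of at most $k$ states after $t$ steps with probability at most $1/2$. For regions of size at most $k$, each block of $t$ steps then contains a switch with probability at least $1/2$. So the switching rate is at least $1/(2t)$.

**Gridworlds, flat upper bound.** Tile $\mathbb Z^D$ by cubes of side $\ell$ and cut the moves between tiles. Each move is cut for at most a $1/\ell$ fraction of the shifts of the tiling, so some shift gives weight at most $1/\ell$.

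In A.2 we need no rounding, and we keep only the charts that occur. Such a chart is determined by the cells and outcomes in a cube of side $\ell+2$, together with the agent's position. It takes $O(\ell^D)$ bits. Choose $\ell$ of order $1/\varepsilon$ and apply Proposition 1.

**Gridworlds, flat lower bound.** Use the full cube of side $r$. The inequality of Loomis and Whitney (1949) states that a finite $V\subset\mathbb Z^D$ satisfies $|V|^{D-1}\le\prod_i|\pi_iV|$, where $\pi_i$ deletes coordinate $i$. So the number of unit moves leaving $V$ is at least
$$2\sum_i|\pi_iV|\ge2D|V|^{1-1/D}.$$
Summing over the parts in (O1) gives at least $2Dr^Dk^{-1/D}$ such moves. Of these, $2Dr^{D-1}$ leave the cube. Thus $2\eta\ge k^{-1/D}-1/r$, that is,
$$\kappa_L(\eta)\ge(2\eta+1/r)^{-D}. \tag{7}$$
Let $r\to\infty$. Theorem 3 gives $\log N=\Omega(\varepsilon^{-D})$.

**Gridworlds, upper bound with options.** Let $R(s)$ consist of the cells within sup-distance $\ell$ of $s$. Charts again take $O(\ell^D)$ bits. To bound the switching rate among arbitrary obstacles, we use the forward–backward martingale method (Lyons and Zheng, 1988; Naor et al., 2006).

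Let $S_t$ be the explorer's state. Let $f$ be one coordinate, and $\alpha(s)\in[-1,1]$ its expected increment from $s$. For $t<T$ put
$$\xi_t=f(S_{t+1})-f(S_t)-\alpha(S_t),\qquad \xi'_t=f(S_t)-f(S_{t+1})-\alpha(S_{t+1}).$$
The $\xi_t$ are martingale differences of variance at most 1. The explorer is stationary and reversible, so the same holds for the $\xi'_t$ in reverse order. Also
$$\sum_{t=i}^{j-1}(\xi_t-\xi'_t)=2\big(f(S_j)-f(S_i)\big)+\alpha(S_j)-\alpha(S_i).$$
During a completed option, some coordinate changes by $\ell+1$. One of its two martingales then changes by at least $\ell$.

For each of the $2D$ martingales, in its own direction of time, mark the successive steps at which it has moved by at least $\ell/2$ since the previous mark or the start. By orthogonality of increments, the expected number of marks is at most $4T/\ell^2$. Any interval over which the martingale changes by at least $\ell$ contains a mark. The switching rate is therefore at most $8D/\ell^2$. Choose $\ell$ of order $\varepsilon^{-1/2}$.

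**Gridworlds, lower bound with memory.** In the cube of side $r$, the explorer is simple random walk on $\mathbb Z^D$ folded by reflections. In $t<r$ steps it can reach at most $2^D$ preimages of a given cell. The $t$-step probabilities of simple random walk are $O(t^{-D/2})$.

So (O2) applies with $t=O(k^{2/D})$ once $r$ is large. With $k=\lceil32\ln N\rceil$, Theorem 6 gives $\varepsilon=\Omega(k^{-2/D})$. Hence $\log N=\Omega(\varepsilon^{-D/2})$.

**Expanders.** By the spectral gap, the explorer steps out of a set $V$ with probability at least $(1-\theta)\mu(V)(1-\mu(V))$. With (O1), this gives
$$\kappa_L(\eta)>n/2\qquad\text{for }\eta<(1-\theta)/4. \tag{8}$$
As $n$ is unbounded, Theorem 3 excludes finite flat abstractions for small $\varepsilon$.

Spectral decomposition also shows that the explorer lies in a given set of at most $k$ states after $t$ steps with probability at most $k/n+\theta^t\sqrt k$. So (O2) applies with $t=O(\log(2k))$ once $n\ge4k$. Theorem 6 gives $\log N\ge\exp(\Omega(1/\varepsilon))$. Corollary 7 and Proposition 1 give the matching upper bound.

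**Single tasks.** For expanders, fix $\varepsilon$ with $C\varepsilon<(1-\theta)/4$. By (8), the conclusion of Theorem 4 fails for all $N\le n$ once $n$ is large.

For the square, take $\varepsilon=c'/\sqrt{\log n}$. By (7), $\kappa_L(C\varepsilon)\ge\log n/(3Cc')^2$ for large $n$. If $c'$ is small enough, this exceeds $C\log(n/\varepsilon)$, so the conclusion again fails for all $N\le n$.

In both cases some task has no compatible flat abstraction with $N\log N\le c\varepsilon n$. That task needs $\Omega(\varepsilon n/\log n)$ abstract states, which gives the two stated bounds. ∎
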